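# Ties, Not Actions: The Long-Horizon Planning Exponent of Finite-Outcome Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Action transfer shrinks an action set in the hope of making later tasks easier. We determine how the cost of planning actually depends on the action set. Fix a domain in the sense of Sherstov and Stone, with finitely many state classes and outcomes. Its action set may be finite or compact, its rewards and transitions may depend continuously on the action, and we assume that not all of its tasks have the same value. Estimating an optimal value to accuracy ε in the domain's worst task takes $\varepsilon^{-(C^*+o(1))/(1-\gamma)}$ queries, where first $\varepsilon\to0$ and then the discount factor $\gamma\to1$. The constant $C^*$, the *tie capacity*, has an explicit formula. It is the information that actions can convey about outcomes when only *simultaneously optimal* actions are mixed and the average reward stays above a floor. It is not monotone in the action set: an almost lossless pruning can multiply it by an arbitrarily large factor.

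## Introduction

Large action sets are widely regarded as an obstacle to sequential decision making. Sherstov and Stone (2005) proposed removing the obstacle by *action transfer*: find the useful actions on one task and keep only those for related tasks. To analyze the method, they separated a *domain*, which fixes what actions do and what they cost, from its *tasks*, which fix how states are connected. They bounded the value that pruning loses. The evidence for what it gains was experimental.

This paper asks which property of an action set makes a domain hard. We study planning, where a task may be arbitrarily large and the cost is the number of states inspected. That cost is a power of $1/\varepsilon$, with an exponent that can grow linearly in the horizon $1/(1-\gamma)$. Known bounds on the exponent count actions, successors, or near-optimal nodes of a particular task. They do not identify the exponent of a given domain.

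We identify its leading coefficient for every nontrivial domain with finitely many classes and outcomes. Neither the number of actions nor the transition function determines it. Rewards enter twice: they decide which actions can be optimal together, and they limit how long an optimal policy can keep paying for expensive actions.

The contributions are: (i) a measure of action sets, the tie capacity; (ii) a planner whose exponent is governed by this measure; (iii) a matching lower bound built inside the given domain; and (iv) consequences for action transfer, including domains in which removing actions makes planning harder. The results concern query counts at high accuracy, in the worst case over all tasks. The planner's constants are very large, and we make no claim about its practical speed or about online learning.

## Preliminaries

A *domain* $\langle\mathcal A,\mathcal C,\mathcal O,t,r\rangle$ has actions $\mathcal A$, finitely many classes $\mathcal C$, and $d=|\mathcal O|\ge2$ outcomes. Action $a$ in class $c$ earns $r(c,a)\in[0,1]$ and draws an outcome from $t(c,a)$. The set $\mathcal A$ is finite, or is a compact metric space on which $t$ and $r$ are continuous. A *task* $\langle\mathcal S,\kappa,\eta\rangle$ has countably many states. It gives each state $s$ a class $\kappa(s)$ and a successor $\eta(s,o)$ for each outcome $o$.

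Let $V^*$ be the optimal value function for discount $\gamma<1$, and let $v=(1-\gamma)V^*$. Every $v(s)$ lies between
$$r_-=\min_c\max_a r(c,a)\qquad\text{and}\qquad r_+=\max_c\max_a r(c,a).$$
We assume $r_-<r_+$, since otherwise all states of all tasks have the same value.

A *planner* knows the domain, $\gamma$, $\varepsilon$ and a start state $s_0$. A *query* at $s$ returns $\kappa(s)$ and $\eta(s,\cdot)$. Let $N(\gamma,\varepsilon)$ be the least number of queries with which a randomized planner can, in every task, estimate $v(s_0)$ within $\varepsilon$ with probability at least $2/3$. The *planning exponents* are
$$\underline\Pi(\gamma)=\liminf_{\varepsilon\to0}\frac{\ln N(\gamma,\varepsilon)}{\ln(1/\varepsilon)},\qquad \overline\Pi(\gamma)=\limsup_{\varepsilon\to0}\frac{\ln N(\gamma,\varepsilon)}{\ln(1/\varepsilon)}.$$

Our running example is the *throttle domain* $\mathcal T_n$, a two-outcome relative of Sherstov and Stone's grid world. Its actions are $p=\frac14+\frac i{2n}$ for $i=0,\dots,n$. In the class "road," action $p$ has outcome distribution $(p,1-p)$ and reward $1-p^2$. The classes "pit" and "goal" have rewards 0 and 1, and their transitions ignore the action.

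## A Measure for Action Sets

A *mixture* $\rho$ is a finitely supported distribution on actions. We extend $t$ and $r$ to mixtures by averaging. The mutual information between action and outcome, in nats, is
$$I(c,\rho)=\sum_a\rho(a)\,\mathrm{KL}\big(t(c,a)\,\|\,t(c,\rho)\big).$$

**Ties** The optimal actions at a state of class $c$ maximize $r(c,a)+t(c,a)\cdot u$. Here $u$ is $\gamma$ times the state's *outcome value vector* (OVV), the list of optimal values of its successors. A coarse estimate of the OVV eliminates every clearly inferior action. Deep search is needed only to separate the rest.

**Definition 1** *A pair $(c,\rho)$ is* tied *if there is a $u\in\mathbb R^{\mathcal O}$ such that every action in the support of $\rho$ maximizes $r(c,a)+t(c,a)\cdot u$ over $\mathcal A$.*

**The Reward Floor** No state has value below $r_-$. An optimal policy therefore cannot collect less than $r_-$ per step indefinitely. Ties among expensive actions must be interleaved with steps that pay for them.

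**Definition 2** *The* tie capacity *of a domain is*
$$C^*=\sup\Big\{\sum_i w_i\,I(c_i,\rho_i)\ :\ \sum_i w_i\,r(c_i,\rho_i)\ge r_-\Big\},$$
*where the supremum is over finite lists of tied pairs $(c_i,\rho_i)$ and probability weights $w_i$.*

If rewards depend only on the class, both restrictions disappear, and $C^*$ is the largest Shannon capacity of a class. In general, either restriction alone can make $C^*$ arbitrarily smaller, as the examples below show.

## The Planning Exponent: A Tight Bound

Our main result follows. Proofs of both theorems are given after the references.

**Theorem 1** *Consider any domain with finitely many classes and outcomes, a finite or compact action set as above, and $r_-<r_+$. Then*
$$\lim_{\gamma\to1}(1-\gamma)\,\underline\Pi(\gamma)=\lim_{\gamma\to1}(1-\gamma)\,\overline\Pi(\gamma)=C^*.$$

For the lower bound, we build a task in which prescribed ties hold exactly along arbitrarily long paths. We then hide a bonus at the likely destinations of a random sequence of tied actions. The reward floor is what allows the ties to be sustained.

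## Planning by Legs

The upper bound replaces elapsed time by an information budget. The planner cuts trajectories into pieces of equal budget and searches the resulting tree.

**Prices** Replace $r_-$ by a variable $x$ in Definition 2. The supremum is then a finite, concave, nonincreasing function of $x\le r_+$. Let $-\beta\le0$ be a supergradient at the interior point $r_-$. Every tied pair satisfies
$$I(c,\rho)\le C^*-\beta\,\big(r(c,\rho)-r_-\big).\tag{1}$$
An action earning $r_+$ is tied with $u=0$, so $\beta(r_+-r_-)\le C^*$. Fix $\delta\in(0,1)$ and define the *price* of an action by
$$\ell(c,a)=C^*+2\delta-\beta\,\big(r(c,a)-r_-\big).$$

**Local Pruning** Let $\xi>0$ be a tolerance depending only on the domain, $\delta$ and $\gamma$. At a state $s$, exhaustive search to a fixed depth gives a vector $u\in[0,\frac1{1-\gamma}]^{\mathcal O}$ within $\xi/2$ of $\gamma$ times the OVV in each coordinate. The planner keeps the set $B(s)$ of actions that come within $\xi$ of maximizing $r+t\cdot u$. This set contains every optimal action at $s$, and the cost of finding it does not depend on $\varepsilon$.

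**Legs** Fix a large constant $\Lambda$. A *leg* is a deterministic policy that uses kept actions and stops once its accumulated price reaches $\Lambda$. Its outcome is the string of outcomes observed. We show that a leg conveys little more than $\Lambda$ nats. We also show that each leg of an optimal policy shrinks the expected discount by a factor of about $e^{-(1-\gamma)\Lambda/C^*}$, in an amortized sense.

It remains to search the tree of legs. In a *decision tree*, each internal node $s$ has $d$ children and finitely many actions. Each action has a reward and a distribution $t(s,a)$ on the children. The tree has *capacity at most $C$* if each node has a distribution $\mu_s$ with $\mathrm{KL}(t(s,a)\|\mu_s)\le C$ for all of its actions. A query reveals the actions of one node.

**Theorem 2** *For all $d\ge2$, $C\ge0$ and $\delta>0$ there is a $q$ with the following property. Consider a decision tree of depth $h$ and capacity at most $C$, with leaf values 0 and all optimal node values in $[0,1]$. For any $\varepsilon\in(0,1)$, its root value can be estimated within $\varepsilon$, with probability at least $2/3$, using at most $q\,e^{(C+\delta)h}\varepsilon^{-q}$ queries.*

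## Consequences for Action Transfer

A pruning that preserves the values of all tasks leaves $N(\gamma,\varepsilon)$ unchanged. A pruning that almost preserves them can change it drastically.

**Corollary 1** *The throttle domain has $\frac1{8n^2}\le C^*(\mathcal T_n)\le\frac1{3n^2}$. Pruning $\mathcal T_{kn}$ to $\mathcal T_n$ lowers each $v(s)$ by at most $\frac1{16n^2}$, and multiplies the tie capacity by at least $3k^2/8$.*

**Proof:** Here $r_-=0$, so the floor is vacuous. The reward is strictly concave in $p$. Hence the ties among distinct road actions are exactly the adjacent pairs. Each action of such a pair is at distance $1/(4n)$ from the pair's midpoint $m\in[\frac14,\frac34]$.

By Pinsker's inequality, the uniform mixture has information at least $2(4n)^{-2}$. Every mixture has information at most the $\chi^2$ divergence to the midpoint, which is $(4n)^{-2}/(m(1-m))\le1/(3n^2)$.

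Finally, maximizing $-p^2$ plus a linear function over the grid, rather than over $[\frac14,\frac34]$, loses at most $(4n)^{-2}$. This bounds the loss per Bellman backup, and hence the loss in $v$. □

The accuracy here is measured against each domain's own optimum. The corollary says that the smaller action set poses the harder problem to solve precisely. All the domains $\mathcal T_n$ have the same Shannon capacity, so that quantity cannot detect the difference.

**Corollary 2** *Suppose that, for every class and every $u$, all maximizing actions have the same outcome distribution. Then $\overline\Pi(\gamma)=o(1/(1-\gamma))$.*

This is immediate, since every tied pair has zero information. It applies to the throttle domain with the whole interval $[\frac14,\frac34]$ as its action set.

The floor also matters on its own. Let one class have three deterministic actions with distinct outcomes and rewards $0,0,w$, where $w<1$. Add a goal class as above. All three actions can tie, and $C^*=\ln3$ when $w=0$. In general $r_-=w$, so the zero-reward actions have total weight at most $1-w$ in Definition 2. By concavity of entropy, $C^*\to0$ as $w\to1$.

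## Related Work

The domain formalism and OVVs are due to Sherstov and Stone (2005). Recent work on selecting or quantizing actions also bounds the value lost (Zhou & Mannor 2025; Sun *et al.* 2026). Theorem 1 addresses the other side of the trade, the complexity of the problem that remains.

Planning independently of the state space begins with sparse sampling (Kearns, Mansour, & Ng 2002). Optimistic planners have exponents governed by a count of near-optimal nodes in the task at hand (Bubeck & Munos 2010; Buşoniu & Munos 2012; Szörényi, Kedenburg, & Munos 2014). Our queries reveal local transition probabilities, as in Buşoniu and Munos. With sampled transitions, $K$ actions and $B$ successors per action, TrailBlazer has exponent about $\max\{2,\ln(BK')/\ln(1/\gamma)\}$ for a task-dependent $K'\in[1,K]$ (Grill, Valko, & Munos 2016). Jonsson *et al.* (2020) give gap-dependent bounds. The idea that only near-optimal actions matter comes from this literature. We add an explicit formula in terms of the domain, with a matching lower bound for each domain.

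Grill *et al.* (2019) obtain a horizon-independent exponent under entropy regularization. Corollary 2 has a weaker conclusion and needs no quantitative smoothness. The capacity of the channel from actions to states is known as *empowerment* (Klyubin, Polani, & Nehaniv 2005), where it serves as an intrinsic reward.

The proofs borrow several tools:

- action elimination (MacQueen 1967) and reward shaping (Ng, Harada, & Russell 1999);
- random coding (Shannon 1957) and capacity–cost duality (Blahut 1972);
- multilevel estimation (Giles 2008; Beck *et al.* 2023);
- information projections (Csiszár 1975);
- expectation-maximization for control (Dayan & Hinton 1997), analyzed in the manner of Csiszár and Tusnády (1984);
- the mean estimator of Huber (2013).

## Conclusion

To leading order in the horizon, the planning exponent of a finite-outcome domain is its tie capacity divided by $1-\gamma$. What makes an action set hard is the presence of affordable actions that are equally good and lead to different places. Pruning can remove such ties, but it can also create them. We have not determined the lower-order terms, the complexity at fixed $\varepsilon$, or the exponent of restricted task families such as planar maps.

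## Proof of Theorem 1

**Lemma 1** *If $\xi$ is small enough, then every state $s$ of every task has a distribution $\mu_s$ with $\mathrm{KL}(t(c,a)\|\mu_s)\le\ell(c,a)-\delta$ for all $a\in B(s)$, where $c=\kappa(s)$.*

**Proof:** We first claim that, for small $\xi$, every mixture on any $B(s)$ has $I(c,\rho)\le\ell(c,\rho)-\delta$. Otherwise take counterexamples with $\xi\to0$. By Carathéodory's theorem, we may shrink their supports to $d+3$ actions while preserving the mean outcome distribution, mean reward and mean outcome entropy. This preserves $I$. The vectors $u$ are bounded, so a subsequence converges to a tied pair with $I\ge\ell-\delta$. That contradicts (1).

By the same compactness, some mixture $\rho$ on $B(s)$ maximizes $I-\ell$. Put $\mu_s=t(c,\rho)$. The one-sided derivative of $I-\ell$ at $\rho$ toward an action $a\in B(s)$ is
$$\big[\mathrm{KL}(t(c,a)\|\mu_s)-\ell(c,a)\big]-\big[I(c,\rho)-\ell(c,\rho)\big].$$
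It is at most 0, and the second bracket is at most $-\delta$. □

In particular, kept actions have price at least $\delta$. A leg therefore lasts at most $n=\lceil\Lambda/\delta\rceil$ steps, and the tree of legs has branching at most $d^{n+1}$.

**Lemma 2** *For $\Lambda$ large enough, depending only on the domain and $\delta$, the tree of legs has capacity at most $(1+\delta)\Lambda$.*

**Proof:** As the reference distribution, choose a length uniformly from $\{1,\dots,n\}$ and draw that many outcomes from the successive $\mu_s$. By the chain rule and Lemma 1, a leg's divergence from this reference is at most $\ln n$ plus its expected price. The total is at most $\ln n+\Lambda+C^*+2+\beta$. □

**Lemma 3** *Let $\tau$ be the time at which a deterministic stationary optimal policy completes $M$ legs. Then*
$$\mathbb E\,\gamma^\tau\le\frac{C^*+2\delta}{2\delta}\exp\Big(-\frac{(1-\gamma)M\Lambda}{C^*+2\delta}\Big).$$

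**Proof:** Put $\phi(s)=C^*+2\delta-\beta(v(s)-r_-)$, so that $2\delta\le\phi\le C^*+2\delta$. Let $\ell$ be the price of the optimal action at $s$. The Bellman equation gives $\phi(s)=(1-\gamma)\ell+\gamma\,\mathbb E\phi(s')$. Since $\ell\ge0$,
$$\gamma\,\mathbb E\phi(s')\le\phi(s)\exp\Big(-\frac{(1-\gamma)\ell}{C^*+2\delta}\Big).$$
Let $\Lambda_j$ be the total price of the first $j$ steps. Then $\gamma^j\phi(s_j)\exp\big((1-\gamma)\Lambda_j/(C^*+2\delta)\big)$ is a supermartingale. Stop it at the bounded time $\tau$, where $\Lambda_\tau\ge M\Lambda$. □

**Upper Bound** Take the tree of legs to depth $M$. Give each leg its expected contribution to $(1-\gamma)\sum_j\gamma^jr_j$ as its reward, with $j$ counted from $s_0$. All node values lie in $[0,1]$. The root value lies between $v(s_0)-\mathbb E\gamma^\tau$ and $v(s_0)$. By Lemma 3, this error is at most $\varepsilon/3$ for some $M$ with
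$$M\Lambda=\frac{C^*+2\delta}{1-\gamma}\ln\frac1\varepsilon+O(1)\qquad(\varepsilon\to0).$$

If there are infinitely many legs, retain at each node a finite net of their rewards and distributions, fine enough to lose at most $\varepsilon/3$ overall. No query bound depends on its size.

Apply Theorem 2 with capacity $(1+\delta)\Lambda$, slack $\delta\Lambda$ and accuracy $\varepsilon/3$. Each tree query costs a number of task queries independent of $\varepsilon$. Hence
$$\overline\Pi(\gamma)\le\frac{(1+2\delta)(C^*+2\delta)}{1-\gamma}+q,$$
where $q$ does not depend on $\gamma$. Multiply by $1-\gamma$, let $\gamma\to1$, and then let $\delta\to0$.

**Lower Bound** Assume $C^*>0$ and fix a small $\delta>0$. Choose tied pairs and weights with mean information $\bar I\ge C^*-\delta$ and mean reward $\bar r\in[r_-,r_+]$. Let $u_i$ witness the $i$th tie, shifted by a constant so that
$$\max_a\,[\,r(c_i,a)+t(c_i,a)\cdot u_i\,]=0.$$
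Then $u_i(o)$ has mean $-r(c_i,\rho_i)$ under $t(c_i,\rho_i)$. Let $c_\pm$ be classes whose best rewards are $r_\pm$. They satisfy the same displayed equation with the constant vectors $u_\pm\equiv-r_\pm$. Put
$$y=(1-\delta)\bar r+\delta\,\frac{r_-+r_+}2\in(r_-,r_+).$$

*The base task.* We grow an infinite tree whose states carry labels $z$, with $z=0$ at the root. A state whose class and vector are $(c,u)$, taken from the list above, gives its child under outcome $o$ the label
$$z'=(z+y+u(o))/\gamma.$$
The function $y/(1-\gamma)+z$ then satisfies the Bellman equation. It equals $V^*$ provided the labels are bounded.

The tree grows in rounds. A round starts with $n$ *coding* steps, which use the tied pairs in a fixed order with frequencies $w_i+O(1/n)$. It ends with *steering* steps, which use $c_+$ while $z>1$ and $c_-$ while $z<-1$. All outcomes of a steering state lead to one child.

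Fix $n$ large, and then take $\gamma$ close to 1. A step changes $z$ by $y+u(o)+(1-\gamma)z'$. For labels of size $O(n)$, we can make the last term smaller than $1/n$ and smaller than half of $\min(r_+-y,\,y-r_-)$. Steering then always returns $z$ to $[-1,1]$, and labels remain $O(n)$. Thus every action in the support of $\rho_i$ is optimal at every coding state of type $i$.

*Steering is brief.* Suppose the coding outcomes are independent with laws $t(c_i,\rho_i)$. After the coding steps of a round, $z$ equals $n(y-\bar r)$ plus a term of expected magnitude $O(\sqrt n)$. We have $|y-\bar r|\le\delta(r_+-r_-)/2$. If $y\ge\bar r$, then $r_+-y\ge(r_+-r_-)/2$, and the case $y<\bar r$ is symmetric. The expected number of steering steps per round is therefore at most $2\delta n+O(\sqrt n)\le3\delta n$, for $n$ large in terms of $\delta$.

*The planted task.* Let $h$ be a large multiple of $n$. The states reached after $h/n$ rounds correspond to strings in $\mathcal O^h$. Draw a codeword $a_1,\dots,a_h$ independently from the scheduled mixtures. Let $P_a$ be the law of the outcome string given the codeword, and let $\bar P$ be its average over codewords. Put
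$$G=\{x:\ P_a(x)>e^{(\bar I-\delta)h}\bar P(x)\}.$$
Replace each state in $G$ by an absorbing state of class $c_+$. This raises its normalized value by at least $(r_+-y)/2$. By Markov's inequality, any fixed state belongs to $G$ with probability at most $e^{-(\bar I-\delta)h}$.

Play the codeword at coding states and act optimally elsewhere. This policy is optimal in the base task. Averaged over codewords, it reaches $G$ with probability at least $0.99$ for large $h$, by the law of large numbers. It takes at most $300\delta h$ steering steps with probability at least $0.99$. So for at least 96% of codewords, both events occur together with probability at least $1/2$. For these codewords, planting raises $v(s_0)$ by at least
$$\tfrac14(r_+-y)\,\gamma^{(1+300\delta)h}.$$

Choose the largest $h$ for which this exceeds $2\varepsilon$. A correct planner outputs a number within $\varepsilon$ of the base value with probability at least $2/3$ on the base task. On the random planted task, it does so with probability at most $1/3+0.04$. The two runs agree until a state of $G$ is queried. Hence $Ne^{-(\bar I-\delta)h}\ge1/4$, which gives
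$$\underline\Pi(\gamma)\ge\frac{C^*-2\delta}{(1+300\delta)\ln(1/\gamma)}.$$
Multiply by $1-\gamma$, let $\gamma\to1$, and then let $\delta\to0$. □

## Proof of Theorem 2

We may assume $C\le\ln d$, since uniform $\mu_s$ always give that bound. Notation in this section is local to it.

A *leaf problem* is a fully known decision tree of depth $D$ and capacity at most $C$, together with hidden leaf payoffs $g\in[0,1]$. Its actions have nonnegative costs, and every internal node has an action of cost 0. Only payoff queries are counted. We write $P$ both for a randomized policy and for its law on leaves, and set
$$\mathrm{val}(P)=P\cdot g-\mathrm{cost}(P),\qquad F(g)=\max_P\mathrm{val}(P)\in[0,1].$$
The attainable pairs of law and expected cost form a polytope. Let $\mu$ be the leaf law generated by the $\mu_s$. The chain rule gives $\mathrm{KL}(P\|\mu)\le CD$ for every policy.

*Shaping.* Suppose a tree, with any rewards or costs, is known together with a payoff vector $u$. Redefine the cost of each action to be its optimality gap under $u$. These costs are nonnegative, vanish for some action at each node, and telescope. Consequently $F(u+g)-F(u)$ is the optimal value with payoffs $g$ and the new costs. If $0\le g\le b$, dividing payoffs and costs by $b$ gives a leaf problem.

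*Amplification.* Each procedure below returns a number in a specified interval with probability at least $2/3$. Taking medians reduces its failure probability to $\epsilon$ at a factor $O(\log(1/\epsilon))$ in cost.

**Lemma 4** *Let $x$ maximize $J(x)=L(x)-\mathrm{KL}(t_x\|\mu)$ over a convex set, where $L$ and $x\mapsto t_x$ are affine and the maximum is finite. Then every $x'$ in the set satisfies $J(x')\le J(x)-\mathrm{KL}(t_{x'}\|t_x)$.*

**Proof:** Assume $J(x')$ is finite, and let $x_w=(1-w)x+wx'$. Expanding the divergences gives
$$J(x)\ge J(x_w)\ge(1-w)J(x)+wJ(x')+w\,\mathrm{KL}(t_{x'}\|t_{x_w}).$$
Subtract $(1-w)J(x)$, divide by $w$, and let $w\to0$. □

**Lemma 5** *Let $Q$ be $\mu$ or the leaf law of a policy. Let $\lambda\ge1$, $\delta\in(0,1)$ and $n\ge1$, and put $N=\lceil2d/\delta^2\rceil$ and $Z=4dN(2+\lambda)/\delta$. There are $n$ random variables in $[1,2+\lambda]$, each of which can be sampled with at most $e^{\delta D}Z^n$ expected queries. Their means satisfy $Y_k\le2+\lambda F(g)$ and, for every policy $P$,*
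$$\max_k\ln Y_k\ge\ln(2+\lambda)-\lambda(1-\mathrm{val}(P))-\frac{\mathrm{KL}(P\|Q)+\delta D}{n}.$$

**Proof:** Let $Q_s$ be the conditional law of $Q$ on the children of $s$. At nodes that $Q$ does not reach, use the distribution of any action.

We use the following estimator (Huber 2013). Given samples in $[0,1]$ with mean $p$, convert each to a coin flip and wait for $m$ successes, adding an independent standard exponential variable for every flip. The sum is distributed as $\Gamma_m/p$, where $\Gamma_m$ has the Gamma$(m,1)$ law. The expected number of samples is $m/p$. Also $\mathrm{Var}(\ln\Gamma_m)\le2/m$.

*The sampler.* For $0\le k<n$ we define $\mathrm{Draw}(s,k)\in[0,1+\lambda]$. Write
$$Y_k(s)=1+\mathbb E\,\mathrm{Draw}(s,k),\qquad S_k(s)=\sum_{j<k}\ln Y_j(s).$$
At a leaf, return $1+\lambda g$. At an internal node, proceed as follows.

1. For each child $o$ and each $i\le k$, run the estimator with $m=2^iN$ on samples $(1+\mathrm{Draw}(o,k-i))/(2+\lambda)$. This yields $\ln Y_{k-i}(o)-\ln\Gamma_m$. For $k<i\le n$, draw $-\ln\Gamma_{2^iN}$ directly.
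2. Center the noise terms and sum over $i=1,\dots,n$. The result is $S_k(o)+\xi(o)$. The vector $\xi$ has mean 0, coordinate variances at most $2/N$, and *a law that does not depend on $k$*.
3. Choose a mixture $\rho$ maximizing $J_{k+1}(\rho;S_k+\xi)$, where
$$J_j(\rho;x)=t_\rho\cdot x-j\lambda\,\mathrm{cost}(\rho)-\mathrm{KL}(t_\rho\|Q_s).$$
4. Sample $o\sim t_\rho$ and return $e^{-\lambda\,\mathrm{cost}(\rho)}\mathrm{Draw}(o,k)$, using fresh randomness.

The variables of the lemma are $1+\mathrm{Draw}(\text{root},k)$.

*Upper bound.* For $x,c\ge0$ we have $e^{-\lambda c}(1+\lambda x)\le1+\lambda(x-c)_+$. By induction, $\mathbb E\,\mathrm{Draw}(s,k)$ is at most $1+\lambda$ times the optimal value of $s$, in the sense that $\mathbb E\,\mathrm{Draw}(s,k)\le1+\lambda W(s)$ for the optimal node value $W(s)$.

*Lower bound.* Below, $Y_k$ and $S_k$ without an argument are vectors over the children of $s$. Lemma 4 and the inequality $t'\cdot\ln Y-\mathrm{KL}(t'\|t)\le\ln(t\cdot Y)$ give, for every $\rho'$,
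$$J_{k+1}(\rho';S_{k+1}+\xi)\le J_k(\rho;S_k+\xi)+\ln\big(e^{-\lambda\,\mathrm{cost}(\rho)}\,t_\rho\cdot Y_k\big).$$
The argument of the logarithm has mean at most $Y_k(s)$. Put $\Psi_k=\mathbb E\max_{\rho'}J_k(\rho';S_k+\xi)$. Jensen's inequality gives $\Psi_{k+1}\le\Psi_k+\ln Y_k(s)$. Moreover $\Psi_0\le\mathbb E\max_o\xi(o)\le\sqrt{2d/N}\le\delta$. Hence
$$S_n(s)\ge J_n(\rho';S_n)-\delta\qquad\text{for every }\rho'.$$
Apply this at every node along $P$ to obtain
$$S_n(\text{root})\ge n\,P\cdot\ln(2+\lambda g)-n\lambda\,\mathrm{cost}(P)-\mathrm{KL}(P\|Q)-\delta D.$$
Now use $\ln(2+\lambda g)\ge\ln(2+\lambda)-\lambda(1-g)$.

*Cost.* By Wald's identity, the expected number of queries at height $h$ satisfies
$$q(h,k)\le q(h-1,k)+dN(2+\lambda)\sum_{i=1}^k2^iq(h-1,k-i).$$
Induction gives $q(h,k)\le(1+\delta)^hZ^k$. □

**Lemma 6** *For $\theta,\alpha\in(0,1)$ there are $\nu,\psi>0$, depending only on $d,\theta,\alpha$, and two tests. Each uses $e^{(C+\theta)D+o(D)}$ queries and returns a number $y\le F(g)$.*

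- *Test A returns $y\ge\nu$ if $F(g)\ge1-\nu$.*
- *Test B is given a policy's leaf law $Q$. It returns $y\ge1-7\alpha$ if some $P$ has $\mathrm{val}(P)\ge1-\alpha$ and $\mathrm{KL}(P\|Q)\le\psi D$.*

**Proof:** Both tests estimate $\max_k(Y_k-2)/\lambda$ from below to constant accuracy. This takes polynomially many samples in $D$. Aborting at a large constant times the expected cost makes the query bound worst-case.

For Test A, take $Q=\mu$, $\delta=\theta/3$, $\nu=1/\lambda$ and $n=\lceil(C+\delta)D/(\ln(2+\lambda)-3)\rceil$. Lemma 5 gives $\max_k\ln Y_k\ge2$, so the estimated quantity exceeds $5\nu$. The query rate is
$$\delta+(C+\delta)\frac{\ln Z}{\ln(2+\lambda)-3},$$
which is at most $C+\theta$ for $\lambda$ large in terms of $d$ and $\theta$.

For Test B, take $\lambda=1$, $\psi=\delta$ and $n=\lceil2\delta D/\alpha\rceil$. Then $\max_kY_k\ge3e^{-2\alpha}$, so the estimated quantity is at least $1-6\alpha$. The rate is $\delta+2\delta\ln Z/\alpha$, which is at most $\theta$ for small $\delta$. □

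Call a rate $R$ *achievable* if, for each fixed $\alpha>0$, a number in $[F(g)-\alpha,F(g)]$ can be found in every leaf problem with $e^{RD+o(D)}$ queries.

**Lemma 7** *Every $R>C$ is achievable.*

**Proof:** The rate $\ln d$ is achievable by enumeration. Fix $\theta\in(0,1)$. We show that any achievable $R\ge C+2\theta$ can be lowered by a positive amount depending only on $d$ and $\theta$. Finitely many repetitions then bring it below $C+2\theta$.

Put $\Delta=\lceil(\ln d)/\theta\rceil$ and $\alpha_0=2^{-\Delta-1}/28$. Take $\nu,\psi$ from Lemma 6 with $\alpha=\alpha_0$. Cut a leaf problem of depth $MD$ into $M$ layers of blocks of depth $D$. The integer $M$ and a tolerance $\zeta\in(0,1)$ are constants chosen below. Other depths are handled by enumerating fewer than $M$ top levels.

*Construction.* Let $V$ denote optimal node values. For each block root $s$ at height $m$, measured in blocks, we define estimates $L_k(s)\le V(s)$, nondecreasing in $k\in\mathbb Z$. Leaves have $m=0$. Set $L_k(s)=0$ for $k<-m$. Set $L_k(s)=V(s)$, found by enumeration, for $k\ge\Delta m$.

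For the remaining $k$, let $F$ be the value map of the block below $s$, and let $L_j$ be the vector of estimates at that block's leaves. For each positive multiple $b\le1$ of $\zeta$, let *problem $(k,b)$* be the block shaped by $L_{k-\Delta}$, with payoffs $\min(L_{k+1}-L_{k-\Delta},\,b)$, scaled by $1/b$. Let $\mathcal F(k,b)$ be the compact convex set of leaf laws of policies with value at least $1-\alpha_0$ in this problem.

Define $L_k(s)$ as the largest of the following candidates:

- $L_{k-1}(s)$;
- an estimate of $F(L_k)$ from below, within $\zeta$, made at rate $R$;
- $F(L_{k-\Delta})+by$, where $y$ is the output of either test on some problem $(k,b)$.

Test B is run once for each reference $Q$ in a list. To form the list, take every nonempty intersection of sets $\mathcal F(j,b')$ with $-m\le j\le k-\Delta-1$, and include its point minimizing $\mathrm{KL}(\cdot\|\mu)$. The list depends only on estimates with index at most $k-\Delta$. Its length is bounded independently of $D$.

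Every candidate is at most $F(L_{k+1})\le V(s)$. Estimates are computed on demand and stored, and each subroutine uses its own randomness. There are $O(d^{MD})$ possible subroutine calls, so $O(D)$-fold amplification makes all of them correct together with high probability. We assume this event. Outside it, inputs are clipped to $[0,1]$, and the query bounds still hold.

*Cost.* Computing all $L_j(s)$ with $j\le k$ takes at most $e^{(mR+k\theta)D+o(D)}$ queries. This follows by induction on $m$. Up to factors $e^{o(D)}$, we need index $k+1$ at $e^{(R-\theta)D}$ block leaves, index $k$ at $e^{RD}$ of them, and index $k-\Delta$ at all $d^D\le e^{\Delta\theta D}$ of them.

*Errors.* Fix $s$ and a block policy $P^*$ that is optimal for the true values. Let $o\sim P^*$. Define
$$T_k=V-L_k,\qquad\tau_k=\mathbb E\,T_k(o),\qquad e_k^2=\mathbb E\,(T_k(o)-T_k(s))^2.$$
For all $k$,
$$L_k(s)+\zeta\ge F(L_k)\ge V(s)-\tau_k.\tag{2}$$
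Thus $T_k(s)\le\tau_k+\zeta$, and expanding the square gives
$$e_k^2\le\mathbb E\,T_k(o)^2-T_k(s)^2+2\zeta.\tag{3}$$
Put
$$f_k=\tau_k-\tau_{k+1},\qquad b_k=f_{k-\Delta}+\dots+f_k,\qquad\sigma_k=2^{\Delta+1}\Big(\zeta+\sup_{j\le k+1}2^{j-k-1}e_j\Big).$$
Then $\sigma_{k-1}\le2\sigma_k$. Also, $\sigma_k$ bounds $\zeta$ and each of $e_{k-\Delta},\dots,e_{k+1}$.

*Claim: the ratios $z_k=f_k/\sigma_k$ are at most a constant $K$ depending only on $d$ and $\theta$.*

Call $k$ *large* if $z_k\ge K_0=8/\min(\nu,\alpha_0)$. A large $k$ satisfies $-m\le k<\Delta m$, since otherwise $f_k=0$. For such $k$, let $b$ be $b_k$ rounded down to a multiple of $\zeta$. Then $b\ge b_k-\sigma_k\ge f_k/2$.

Under $P^*$, the increment $L_{k+1}(o)-L_{k-\Delta}(o)$ has mean $b_k$ and standard deviation at most $2\sigma_k$. Its minimum with $b$ therefore has mean at least $b-2\sigma_k$. By (2), the shaped cost of $P^*$ is
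$$F(L_{k-\Delta})-V(s)+\tau_{k-\Delta}\le\zeta+\tau_{k-\Delta}-T_{k-\Delta}(s)\le2\sigma_k.$$
So $P^*$ has value at least $1-4\sigma_k/b\ge1-\min(\nu,\alpha_0)$ in problem $(k,b)$. On the other hand, every test output $y$ on this problem satisfies
$$by\le L_k(s)-F(L_{k-\Delta})\le\tau_{k-\Delta}-T_k(s)\le b_k-f_k+\sigma_k.\tag{4}$$

Test A returns $y\ge\nu$, so (4) gives $b_k-f_k\ge\nu f_k/4$. Hence some $j\in[k-\Delta,k-1]$ has $z_j\ge z_k/K_1$, where $K_1=4\Delta2^\Delta/\nu$. Call a large $k$ a *record* if $z_k>z_j$ for all $j<k$. Repeating the last step shows that $\max_kz_k\ge K_0K_1^n$ forces more than $n$ records. It remains to bound the number of records.

At a record, $f_j\le2^{k-j}f_k$ for $j\le k$, so $b_k\le2^{\Delta+1}f_k$. An output $y\ge1-7\alpha_0$ would give $by\ge b_k-\sigma_k-f_k/4$, contradicting (4). Thus Test B never returns such an output at a record.

Suppose there were $\lceil(\ln d)/\psi\rceil+1$ records $k_1<k_2<\cdots$, spaced at least $\Delta+1$ apart. Let $\mathcal F_i$ be the set $\mathcal F(k_i,b)$, with $b$ chosen for $k_i$ as above. Each $\mathcal F_i$ contains $P^*$. Let $Q_i$ minimize $\mathrm{KL}(\cdot\|\mu)$ over $\mathcal F_1\cap\dots\cap\mathcal F_i$. Lemma 4 gives
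$$\mathrm{KL}(Q_{i+1}\|Q_i)\le\mathrm{KL}(Q_{i+1}\|\mu)-\mathrm{KL}(Q_i\|\mu).$$
The right sides sum to at most $CD\le D\ln d$, so one of them is at most $\psi D$. But $Q_i$ is on the list at index $k_{i+1}$, and $Q_{i+1}\in\mathcal F_{i+1}$. Test B would then return at least $1-7\alpha_0$ at a record. This contradiction proves the claim.

*Contraction.* Let $\|x\|^2=\sum_{k<\Delta M}2^kx_k^2$, and regard $\zeta$ as a constant sequence. Since $\tau_k=f_k+\tau_{k+1}$ and $\tau_{\Delta M}=0$, we have $\|\tau\|\le\|f\|+\|\tau\|/\sqrt2$. Hence $\|\tau\|\le4\|f\|$. Bounding the squared supremum in $\sigma_k$ by a sum gives $\|\sigma\|\le2^{\Delta+1}(\|\zeta\|+\|e\|)$. With the claim,
$$\|T(s)\|\le\|\tau\|+\|\zeta\|\le K_2(\|e\|+\|\zeta\|),$$
where $K_2$ depends only on $d$ and $\theta$. Define $\omega>0$ by $4^\omega=1+1/(2K_2^2)$. Squaring and using (3) gives
$$4^\omega\|T(s)\|^2\le\mathbb E\,\|T(o)\|^2+3\cdot2^{\Delta M}\zeta.$$

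At the leaves, $\|T\|^2\le1$. For $\zeta$ small in terms of $M$, the root therefore has $\|T\|^2\le2\cdot4^{-\omega M}$. At $k=-\lfloor\omega M\rfloor$, this gives $T_k(\text{root})^2\le2^{1-\omega M}$. This is at most $\alpha^2$ for large $M$. The cost of that estimate corresponds to a rate of at most $R-\omega\theta/2$, and $\omega$ does not depend on $\alpha$. □

**From Leaf Problems to Trees** Choose $\alpha>0$ with $d^{2\alpha}\le e^{\delta/2}$. By Lemma 7, for a large constant $D$, leaf problems of depth $D$ can be solved to accuracy $\alpha$, with probability $0.9$, using $e^{(C+\delta/4)D}$ queries. Pad the given tree with zero rewards to depth $MD$, where $M=\lceil h/D\rceil$.

For a block root $s$ at height $m$, we define $\mathrm{Est}(s,k)$. With probability at least $1-d^{-D}/20$, it will underestimate $V(s)$ by an amount between 0 and $(1+\alpha)^m2^{-k}$. If $m=0$ or $k=0$, return 0. Otherwise put $w=(1+\alpha)^{m-1}2^{-k}$ and do the following.

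1. Read the block below $s$. Compute $u(o)=\mathrm{Est}(o,k-1)$ at all of its leaves.
2. Define $u'(o)$ to be $\mathrm{Est}(o,k)$ clipped to $[u(o),u(o)+w]$. Compute it only on demand.
3. Solve the leaf problem obtained by shaping with $u$, using payoffs $u'-u$, and scaling by $1/w$. If the answer is $y$, output $F(u)+wy$.

With probability at least $0.8$, the solver and all $2d^D$ potential estimates are correct. In that case $V-w\le u'\le V$ at every block leaf, because clipping preserves these bounds. The output then lies in $[V(s)-(1+\alpha)w,\,V(s)]$. Return the median of $O(D)$ independent runs.

The number of node queries satisfies
$$n(m,k)\le O(D)\Big[d^D+d^Dn(m-1,k-1)+e^{(C+\delta/4)D}n(m-1,k)\Big].$$
For $D$ large, induction gives $n(m,k)\le e^{(C+\delta/2)Dm}d^{Dk}$. Take $m=M$ and $k=\lceil\log_2(1/\varepsilon)+2\alpha M\rceil$. The error is at most $\varepsilon$, and the number of queries is at most
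$$d^D\,e^{(C+\delta)(h+D)}\,\varepsilon^{-D\log_2d}.$$
Since $D$ depends only on $d$, $C$ and $\delta$, this proves Theorem 2. □
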